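# Many thresholds make sparse threshold regression easier: sharp sample sizes under white Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A high-dimensional threshold auto-regressive (TAR) model may force its coefficients to change at a common threshold, or let them change at different ones. We show that staggered thresholds can be exploited computationally. We study one equation with $p$ independent Gaussian white-noise inputs and an exogenous switching variable, in which $s$ coefficients switch from zero to non-zero values at $m$ unknown thresholds. Suppose the thresholds are evenly spaced and followed by a longer last regime, groups and coefficient magnitudes are equal, and $\log(ns)=o(\log p)$. Then the information-theoretic sample size is $2s\log p/\log s$ for every $m$. If $m\to\infty$, and either $m\le s^{1-c}$ or $(\log n)^2=o(\log p)$, a polynomial-time procedure recovers the support exactly from $(2+\varepsilon)s\log p/\log m$ observations. With $2-\varepsilon$ in place of $2+\varepsilon$, no sum of functions of at most $s/(2m)$ inputs at a time separates the model from noise. In particular, if each coefficient has its own threshold and $(\log n)^2=o(\log p)$, the information limit is attained in polynomial time. For the same design with $p$ polynomial in $s$ and $s^c\le m\le s^{1-c}$, $O(s)$ observations suffice.

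**Keywords and phrases:** Threshold models, sparse regression, statistical-computational gap, successive cancellation, low coordinate degree.

## 1. Introduction

In a threshold auto-regressive (TAR) model [20], the coefficients are step functions of an observed switching variable. The theory in fixed dimension is well developed. Chan [3] studied least squares estimation of one threshold, and Chan, Yau and Zhang [4] estimated several thresholds by a group lasso.

Zhang, Safikhani, Tank and Shojaie [24] took the model to high dimensions and distinguished two versions. In mvTAR, all coefficients change at the same thresholds. In hdTAR, different coefficients may change at different thresholds. Their error bounds and simulations favor hdTAR. That comparison concerns two penalties, and leaves a basic question open: do coefficient-specific thresholds change the difficulty of the problem itself?

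Existing theory treats additional thresholds as a burden. Lee, Seo and Shin [17] consider one threshold in sparse regression. Results on multiple change points with bounded jumps [19, 23] ask for at least of order $s\log p$ observations in every regime, where $s$ is the sparsity and $p$ the dimension. Gao and Wang [10] and Cho, Kley and Li [6] relax the sparsity of the regimes. Arpino et al. [1] give exact asymptotics for a fixed number of changes when $p$ is proportional to the sample size $n$.

A computational barrier appears even without thresholds. For $s=p^{o(1)}$ coefficients of constant size and a Gaussian design, the information-theoretic sample size is about $2s\log p/\log s$ [9, 18]. The lasso needs about $2s\log p$ [22], and there is evidence that no efficient method does better [2, 9]. A model in which $s$ coefficients switch on at one common threshold contains this problem.

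We show that the barrier recedes as the number $m$ of distinct thresholds grows. For white Gaussian inputs, and under the design and growth conditions of Theorem 3, the two critical sample sizes are

$$n_{\rm info}=\frac{2s\log p}{\log s},\qquad n_{\rm comp}=\frac{2s\log p}{\log m}.$$

Above $n_{\rm comp}$, a polynomial-time procedure finds every active coefficient. Below it, statistics of low coordinate degree cannot detect that any is present. The two sizes coincide when $m=s$. A regime then needs only about $2\log p/\log s$ observations, too few to identify even one coefficient from that regime alone. The fused lasso cannot select and estimate the coefficients at these sample sizes (Proposition 5).

The underlying mechanism is successive cancellation, which is familiar from information theory. Spatially coupled measurement matrices [7, 15] and decaying power profiles [8, 13] use it to approach information-theoretic limits. There the structure is designed by an engineer and known to the decoder. Here it is supplied by the model, and the order, positions and sizes of the changes must all be learned.

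This raises two challenges. First, a regime may be too short for the lasso to tell which coefficients have just switched on. We use weighted $\ell_1$ minimization [14], with weights computed from later regimes. Second, estimation errors pass from each regime to the next, and a direct recursion makes them grow exponentially in $m$. A dyadic refitting scheme reduces this growth to a small power of $m$. Our lower bound combines coordinate degree [12, 16] with the idea of conditioning away rare events, used for sparse regression in [2].

Section 2 defines the model and Section 3 the procedure. Section 4 states the results, Section 5 comments on tuning, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Model formulation

Consider the equation

$$y_t=\beta(z_t)'w_{t-1}+\sigma e_t,\qquad t=1,\dots,n,\tag{1}$$

with inputs $w_t\in\mathbb R^p$ and switching variable $z_t$. When $w_t$ is white noise, $(w_t,y_t)$ is a TAR process of order one in the sense of [24], with one non-zero row in its transition matrices.

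There are thresholds $r_1<\dots<r_m$ and disjoint non-empty groups $G_1,\dots,G_m\subset\{1,\dots,p\}$ such that

$$\beta_j(z)=b_j\,I(z>r_k)\quad\text{for } j\in G_k,$$

and all other coefficients vanish. Write $S_k=G_1\cup\dots\cup G_k$, $S_0=\emptyset$, $S=S_m$ and $s=|S|$. The case $m=1$ is of mvTAR type. When $m=s$, every coefficient has its own threshold. The goal is to estimate $m$, the groups, the thresholds and $b$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $b_G$ is the vector $b$ with the entries outside $G$ set to zero. The constant $C$ may change from line to line.

## 3. Successive estimation of the regimes

### 3.1. The ordered regression

Sort the observations by $z_t$, relabel the rows $t=1,\dots,n$, and call the regressor in row $t$ $x_t$. Let $\tau_k$ be the number of observations with $z_t\le r_k$, and put $\tau_{m+1}=n$. Then

$$y_t=x_t'\beta_t+\sigma e_t,\qquad \beta_t=b_{S_k}\ \text{ for }\tau_k<t\le\tau_{k+1},\tag{2}$$

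with $\beta_t=0$ for $t\le\tau_1$. We call these rows regime $k$.

The following heuristic motivates the procedure. Suppose all groups have size $g$, all regimes have length $L$, and the first $k-1$ groups have been subtracted. In the $i$-th regime that follows, a coefficient of $G_k$ competes with about $ig$ others. That regime therefore contributes a signal-to-noise ratio of about $L/(ig)$. The sum over $i$ is harmonic, which produces the factor $\log m$.

The procedure has tuning parameters $\ell,\Phi,\kappa$ and $\delta$. Cut the rows into consecutive blocks $B_1,B_2,\dots$ of length $2\ell$, with halves $B_\nu'$ and $B_\nu''$. Stage $k$ starts from groups $\hat G_1,\dots,\hat G_{k-1}$, an estimate $\hat b$ supported on their union, and indices $c_1<\dots<c_{k-1}$ of *reference blocks*. Initially $\hat b=0$ and $c_0=0$.

Put $u_t=y_t-x_t'\hat b$. For an input $j$ not yet selected and a set $W$ of rows, define

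$$Z_j(W)=\sum_{t\in W}x_{tj}u_t\big/\|u_W\|.$$

The stage visits the blocks $\nu=c_{k-1}+1,c_{k-1}+2,\dots$ in turn.

### 3.2. Screening by later regimes

Cut the rows after $B_\nu$ into consecutive windows $W_0,W_1,\dots$ of lengths $\lceil(1+\delta)^i\ell\rceil$, dropping an incomplete last window. With $\alpha_i=|W_i|/\|u_{W_i}\|$, set

$$T_j=\sum_i\alpha_iZ_j(W_i)\big/\|\alpha\|,\qquad A=\{j:T_j^2\ge 2\log p+12\log n\}.\tag{3}$$

If there is no complete window, set $A=\emptyset$.

### 3.3. Group and threshold selection

The list $A$ may contain many inputs that switch on later. To penalize them, cut the rows after $B_\nu$ again, into complete windows $W_1',W_2',\dots$ of lengths $2^i\ell$. Define

$$\omega_j^2=1+\max_{i\ge0}\sum_{i'=1}^{i}\Big(4-\tfrac12Z_j(W_{i'}')^2\Big).\tag{4}$$

Among vectors supported on $A$, let

$$\hat v\in\arg\min\Big\{\sum_j\omega_j|v_j|:\ \sum_{t\in B_\nu'}(u_t-x_t'v)^2\le2\ell\Phi\Big\},\tag{5}$$

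with $\hat v=0$ if the problem is infeasible. Then put

$$\tilde v_j=\hat v_j+\frac1\ell\sum_{t\in B_\nu''}x_{tj}(u_t-x_t'\hat v),\qquad \hat G(\nu)=\{j\in A:|\tilde v_j|\ge\kappa/2\}.$$

When two consecutive blocks first return the same non-empty set, call this set $\hat G_k$. If this never happens, stop with $\hat m=k-1$.

To locate the threshold, regress $u$ on the inputs in $\hat G_k$ separately in each block after $c_{k-1}$. Let $a_k$ be the first block in which some fitted coefficient has modulus at least $\kappa/2$. Set $\hat\tau_k=2\ell(a_k-1)$ and $c_k=a_k+1$.

### 3.4. Estimation of the coefficients

We now recompute $\hat b$ from the $k$ reference blocks. Let $I$ be the least integer with $2^I\ge k+1$, and set

$$h_0=0,\qquad h_i=k+1-2^{I-i}\ \ (1\le i\le I),\qquad h_{I+1}=k+1.$$

For $i=1,\dots,I$, do the following on the blocks $c_h$ with $h_i\le h<h_{i+1}$.

1. Subtract from $y$ the fitted contribution of groups $1,\dots,h_{i-1}$, using the values kept at earlier levels.
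2. Regress the result on the inputs of groups $h_{i-1}+1,\dots,h_{i+1}-1$. An input of group $h'$ is replaced by zero in the blocks $c_h$ with $h<h'$.
3. Keep the fitted coefficients of groups $h_{i-1}+1,\dots,h_i$.

This completes stage $k$. The procedure stops if any step is undefined. It solves polynomially many least squares problems and second-order cone programs, so its cost is polynomial in $n$ and $p$.

## 4. Theoretical properties

We use the following assumptions.

**Assumption A1.** *The $w_t\sim N(0,I_p)$ and $e_t\sim N(0,1)$ are mutually independent, and $\sigma>0$ is fixed. The $z_t$ are distinct and independent of all inputs and errors.*

**Assumption A2.** *There are constants $0<\kappa\le M$ with $\kappa\le|b_j|\le M$ for all $j\in S$.*

**Assumption A3.** *We have $\tau_{k+1}-\tau_k\ge6\ell$ for $1\le k\le m$. With $\rho=\max_k|G_k|/\ell$,*

$$\rho\le\rho_0,\qquad \Phi\ge2\sigma^2m^{C_1\rho},\qquad \ell\ge C_2(1+\Phi)\log n.$$

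We condition on the $z_t$ throughout. By A1, the pairs $(x_t,e_t)$ in (2) are then independent and standard Gaussian. Assumption A3 does not involve $p$. It compares the length of a regime with the size of a group, rather than with the total sparsity.

The dimension enters through the quantity

$$\Lambda=\min_{k}\min_{j\in G_k}\ \sum_{t>\tau_k+7\ell}\frac{b_j^2}{\Phi+\|\beta_t-b_{S_{k-1}}\|^2}.\tag{6}$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and take $\delta=\varepsilon/20$. There are an absolute constant $C_1$ and positive constants $\rho_0,C_2,C_3$, depending only on $\kappa,M,\varepsilon$, with the following property. Suppose A1 to A3 hold and*

$$\Lambda\ge(2+\varepsilon)\log p+C_3\log n.\tag{7}$$

*Then, with probability at least $1-C/n^2$,*

$$\hat m=m,\qquad \hat G_k=G_k\ \text{ and }\ |\hat\tau_k-\tau_k|\le2\ell\ \text{ for all }k,\qquad\|\hat b-b\|^2\le\Phi.$$

For the lower bounds, we reveal the $s$ coefficient paths $\beta^{(1)},\dots,\beta^{(s)}$ and hide only the inputs to which they apply. Choose $s$ disjoint sets of $q=\lfloor p/s\rfloor$ inputs.

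- Under $\mathbb P$, path $j$ applies to an input $\pi(j)$ drawn uniformly from the $j$-th set, independently over $j$, and the data follow (2).
- Under $\mathbb Q$, the $y_t$ are independent $N(0,\sigma^2+\|\beta_t\|^2)$ variables, independent of the design matrix $X$.

A statistic has *coordinate degree* at most $D$ if it is a sum of $\mathbb Q$-square-integrable functions, each depending on $y$ and at most $D$ columns of $X$. This includes every polynomial of degree $D$. For $J\subset\{1,\dots,s\}$, define

$$\mathcal I(J)=-\frac12\sum_{t=1}^n\log\bigg(1-\frac{\sum_{j\in J}(\beta_t^{(j)})^2}{\sigma^2+\|\beta_t\|^2}\bigg).$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Suppose A1 holds, $p\to\infty$, $s\le p^{\varepsilon^2/32}$, and*

$$\mathcal I(J)\le(1-\varepsilon)|J|\log p\quad\text{whenever }|J|\le D.$$

*Then, uniformly over statistics $f$ of coordinate degree at most $D$ with finite variances,*

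$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\big(\mathrm{sd}_{\mathbb P}f+\mathrm{sd}_{\mathbb Q}f\big).\tag{8}$$

*If the condition holds with $D=s$, the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero.*

For $D<s$, Theorem 2 concerns a class of statistics. Such bounds are a standard form of evidence for computational hardness, but they do not exclude every polynomial-time algorithm.

The two theorems meet in the *balanced design*. Here all groups have size $g=s/m$, and

$$\tau_k=(k-1)L,\qquad n=(m-1+m')L,\qquad m'=\lceil m/\log(em)\rceil.$$

The last regime has length $m'L$, which is $o(n)$ as $m\to\infty$. Observations below the first threshold say nothing about $S$ and are left out of the count.

**Theorem 3.** *Consider the balanced design under A1, with $|b_j|=\kappa$ for all $j\in S$. Let $s\to\infty$ and $\log(ns)=o(\log p)$, and fix $\varepsilon\in(0,1)$.*

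*(a) If $n\le(2-\varepsilon)s\log p/\log s$, the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero. Every estimator $\hat S$ of size at most $s$ has $\mathbb E_{\mathbb P}|S\setminus\hat S|\ge(\varepsilon/2-o(1))s$.*

*(b) If $n\ge(2+\varepsilon)s\log p/\log s$, an exhaustive search that is given $s$ returns a set $\hat S$ of size $s$ with $|S\setminus\hat S|=o_P(s)$. It also tests $\mathbb P$ against $\mathbb Q$ consistently.*

*(c) If $n\le(2-\varepsilon)s\log p/(\log m+4)$, then (8) holds with $D=\lfloor s/(2m)\rfloor$.*

*(d) Suppose $m\to\infty$, and either $m\le s^{1-c}$ for a fixed $c>0$ or $(\log n)^2=o(\log p)$. If $n\ge(2+\varepsilon)s\log p/\log m$, the procedure of Section 3, tuned as in Section 5, recovers all groups exactly with probability tending to one. It also tests $\mathbb P$ against $\mathbb Q$ consistently.*

Thus for $m=s^\theta$ with $0<\theta<1$, the computational and statistical sample sizes differ by the factor $1/\theta$. They agree when $\log m\sim\log s$ and $(\log n)^2=o(\log p)$. In polynomial dimension, the logarithmic factor disappears altogether.

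**Corollary 4.** *Consider the balanced design under A1 and A2. Let $s\to\infty$, $p\le s^a$ and $s^c\le m\le s^{1-c}$, for fixed $a,c>0$. There is a constant $C_4$ such that, if $n\ge C_4s$, the procedure tuned as in Section 5 recovers all groups exactly with probability tending to one.*

Finally, consider the first-step estimator of [24], with their second tuning parameter set to zero as in their implementation. It minimizes

$$\sum_t(y_t-x_t'\gamma_t)^2+\lambda\sum_t\|\gamma_t-\gamma_{t-1}\|_1,\qquad\gamma_0=0.\tag{9}$$

**Proposition 5.** *Suppose A1 and A2 hold, $p\ge2s$, $p\to\infty$ and $n=o(s\log p)$. For any deterministic $\lambda>0$, with probability tending to one, every minimizer of (9) either uses an input outside $S$ or satisfies $\sum_j\max_t|\hat\gamma_{tj}|=o(s)$.*

For the true coefficients, the last sum is at least $\kappa s$.

## 5. Tuning parameter selection

The procedure is not given the groups, the thresholds, or the signs and sizes of the coefficients. It needs a lower bound $\kappa$ on the jumps, a block length $\ell$ and a noise ceiling $\Phi$. In the balanced design we take

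$$\ell=\lfloor L/7\rfloor,\qquad\Phi=2\sigma^2m^{C_1g/\ell},$$

with $\delta=\varepsilon/40$ in Theorem 3(d) and $\delta=1/40$ in Corollary 4. These choices use the scale of the design. We do not prove a data-driven rule.

## 6. Discussion

In the models of Theorem 3, coefficient-specific thresholds leave the information limit unchanged to first order. They lower the sample size required by the efficient methods considered here by a factor $\log m$. This gives a reason, independent of the choice of penalty, why the flexible model of [24] can be the more tractable one.

The results have several limitations. The inputs are white and Gaussian, the switching variable is exogenous, and each coefficient switches once, starting from zero. Feedback, self-excitation and correlated inputs are not covered. The constants are shown to be sharp only when $\log(ns)=o(\log p)$. We also do not settle the case of $m=s$ with $p$ polynomial in $s$, where the noise ceiling $m^{C_1\rho}$ exceeds the length of a regime.

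## Appendix

**Notations.** In the proof of Theorem 1, "with high probability" means with probability at least $1-Cn^{-4}$. The constant $\rho_0$ is taken small and $C_2$ large. Note that A3 implies $s\le n$.

### Appendix 1: Some standard results

The following facts can be found in [5, 11, 21].

**(F1)** A $\chi^2_d$ variable differs from $d$ by more than $2\sqrt{dx}+2x$ with probability at most $2e^{-x}$.

**(F2)** (Gordon's theorem.) Let $X$ be an $N\times d$ standard Gaussian matrix and $K$ a closed subset of the unit sphere. Put $w(K)=\mathbb E\sup_{h\in K}\xi'h$, where $\xi\sim N(0,I_d)$. With probability at least $1-e^{-x^2/2}$,
$$\min_{h\in K}\|Xh\|\ge\sqrt{N-1}-w(K)-x.$$
The whole sphere has width at most $\sqrt d$.

**(F3)** Take $N$ independent copies of a centered Gaussian pair with variances $1$ and $V$, and let $0<x\le N$. The average of the products differs from its mean by more than $C\sqrt{Vx/N}$ with probability at most $2e^{-x}$.

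We also use the Gaussian integral

$$\mathbb Ee^{-\|Z\|^2/2}=\det(I+\Sigma)^{-1/2}e^{-\mu'(I+\Sigma)^{-1}\mu/2},\qquad Z\sim N(\mu,\Sigma).\tag{10}$$

### Appendix 2: Technical lemmas

The procedure reuses the later rows at every stage. To control this dependence, we analyze an *idealized run* whose state does not depend on them.

Let $\nu_k$ be the first block all of whose rows exceed $\tau_k$. By A3, blocks $\nu_k$ and $\nu_k+1$ lie in regime $k$ and end before row $\tau_k+6\ell$. The idealized run uses the true groups. It sets $a_k=\nu_k-1$ if $\nu_k-1>c_{k-1}$ and the regression in that block has a coefficient of modulus at least $\kappa/2$. Otherwise it sets $a_k=\nu_k$. It then puts $c_k=a_k+1$ and computes $\hat b^{(k)}$ as in Section 3.4.

Block $c_k$ always lies in regime $k$, and its index is determined by earlier rows. Hence the arrays $(x_t,e_t)$ in the reference blocks are independent and standard Gaussian. Given the history up to block $c_k$, the same is true of all later rows.

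**Lemma 6.** *For each $k$, with high probability, $\sigma^2+\|\hat b^{(k)}-b_{S_k}\|^2\le\Phi$.*

*Proof.* Level $i$ uses $N_i\ge2^{I-i}\ell$ rows and at most $2^{I-i+1}$ groups. It therefore has $d_i\le2\rho N_i$ columns. Let $\phi_i$ be $\sigma^2$ plus the squared error of all coefficients kept up to level $i$.

Different levels use disjoint blocks. Given the earlier levels, the regression at level $i$ is thus correctly specified, with independent $N(0,\phi_{i-1})$ errors that are independent of its columns.

The columns whose coefficients are kept contain no inserted zeros. After projecting out the other columns, they form a standard Gaussian matrix with at least $N_i-d_i$ rows. By (F2), its least singular value is at least $\sqrt{N_i}/2$. By (F1), the projection of the errors on its range has squared norm at most $C\phi_{i-1}(d_i+\log n)$. Both bounds hold with probability at least $1-Cn^{-6}$. Therefore

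$$\phi_i\le\phi_{i-1}\Big(1+C\rho+\frac{C\log n}{2^{I-i}\ell}\Big).$$

Since $\phi_0=\sigma^2$ and $I\le1+\log_2m$, we obtain

$$\phi_I\le\sigma^2\exp(C\rho I+2C\log n/\ell)\le2\sigma^2m^{C_1\rho}.\qquad\square$$

For the next three lemmas, fix a stage $k\le m+1$. Condition on a history up to block $c_{k-1}$ for which $\phi=\sigma^2+\|\hat b^{(k-1)}-b_{S_{k-1}}\|^2\le\Phi$. In later rows,

$$u_t=x_t'v_t+\zeta_t,\qquad v_t=\beta_t-b_{S_{k-1}}.$$

The $\zeta_t$ are independent $N(0,\phi)$ variables, independent of the inputs outside $S_{k-1}$. The variance $V_t=\phi+\|v_t\|^2$ is non-decreasing in $t$. Write $V(W)=\max_{t\in W}V_t$.

Call a block $\nu>c_{k-1}$ *quiet* if $\nu\le\nu_k-2$ or $k=m+1$. Call it *active* if $k\le m$ and $\nu\in\{\nu_k,\nu_k+1\}$. Fix a quiet or active block.

Given $u_t$, the inputs outside $S_{k-1}$ are Gaussian, with mean $v_tu_t/V_t$ and covariance $I-v_tv_t'/V_t$. Given the residuals, the vectors $Z(W)$ for disjoint windows are therefore independent and Gaussian, with

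$$\mathbb E[Z(W)\mid u]=\frac1{\|u_W\|}\sum_{t\in W}v_t\frac{u_t^2}{V_t},\qquad\mathrm{Cov}(Z(W)\mid u)\preceq I.\tag{11}$$

If $v_{tj}=0$ throughout $W$, then $Z_j(W)$ is standard normal and independent of the other coordinates. By (F1), with high probability every window used in (3) or (4) satisfies

$$\sum_{t\in W}u_t^2/V_t\ge(1-\delta)|W|,\qquad\|u_W\|^2\le(1+\delta)|W|V(W).\tag{12}$$

**Lemma 7.** *With high probability, $A\subset S\setminus S_{k-1}$. If the block is active, then also $G_k\subset A$.*

*Proof.* For $j\notin S$, $T_j$ is standard normal. A union bound shows that some such $j$ enters $A$ with probability at most $2n^{-6}$.

Let the block be active and $j\in G_k$. By (11) and (12), $T_j$ is conditionally Gaussian, with variance at most one and mean of modulus at least $(1-\delta)|b_j|\|\alpha\|$. Moreover, $\alpha_i^2\ge|W_i|/((1+\delta)V(W_i))$.

The window after $W_i$, complete or not, has at most $(1+2\delta)|W_i|$ rows, and $V_t\ge V(W_i)$ on it. Since $W_0$ ends before row $\tau_k+7\ell$,

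$$b_j^2\|\alpha\|^2\ge\frac{\Lambda}{(1+\delta)(1+2\delta)}.$$

The squared mean of $T_j$ is thus at least $(1-\varepsilon/4)\Lambda$. For large $C_3$, (7) makes this at least

$$\big(\sqrt{2\log p+12\log n}+\sqrt{12\log n}\big)^2.$$

A Gaussian tail bound and a union bound over $G_k$ finish the proof. $\square$

**Lemma 8.** *For an active block, with high probability,*

$$\sum_{j\in G_k}\omega_j^2\le2\rho\ell+6\log n,\qquad\sum_{j\in S\setminus S_k}e^{-\omega_j^2/2}\le16\rho\ell+6\log n.$$

*Proof.* Condition on residuals satisfying (12). The nominal endpoint of $W_i'$ is at most $\tau_k+2^{i+2}\ell$. By A3, at most $2^{i+1}\rho\ell$ coefficients outside $S_{k-1}$ have their thresholds up to that point. Hence, for $j\in G_k$,

$$\big(\mathbb E[Z_j(W_i')\mid u]\big)^2\ge\frac{\kappa^2/2}{\Phi/\ell+2M^2\rho}\ge20.$$

When $\Sigma\preceq I$, the right side of (10) is at most $e^{-\|\mu\|^2/4}$. Bounding the exponential of each maximum in (4) by a sum gives

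$$\mathbb E\exp\sum_{j\in G_k}(\omega_j^2-1)\le\sum_{(i_j)}\prod_{j\in G_k}e^{4i_j-5i_j}\le2^{|G_k|}.$$

Markov's inequality proves the first bound.

For $j\in S\setminus S_k$, let $i(j)$ be the number of complete windows $W_i'$ that end at or before its threshold. At most $2^{i+2}\rho\ell$ inputs have $i(j)=i$. By (4),

$$e^{-\omega_j^2/2}\le\eta_j:=\min\bigg\{1,\ \prod_{i\le i(j)}e^{-2+Z_j(W_i')^2/4}\bigg\}.$$

All the $Z$'s in these products are independent standard normals. The $\eta_j$ are therefore independent, with $\mathbb E\eta_j\le(\sqrt2e^{-2})^{i(j)}\le4^{-i(j)}$. Their means sum to at most $8\rho\ell$. Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp\sum_j\eta_j\le e^{16\rho\ell}$. Markov's inequality proves the second bound. $\square$

**Lemma 9.** *With high probability, $\hat G(\nu)=\emptyset$ for a quiet block and $\hat G(\nu)=G_k$ for an active block.*

*Proof.* The list $A$ and the weights are independent of $B_\nu$. Condition on them, on the events of Lemmas 7 and 8. On $B_\nu$, the vector $v_t$ equals a constant $v$, which is $0$ or $b_{G_k}$. By (F1), $v$ is feasible in (5) with high probability. In the quiet case this gives $\hat v=0$.

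In the active case, write $G=G_k$. Optimality places $h=\hat v-v$ in the cone

$$\sum_{j\in A\setminus G}\omega_j|h_j|\le\sum_{j\in G}\omega_j|h_j|.$$

A unit vector $h$ in this cone satisfies

$$\xi'h\le\|\xi_G\|+\|\omega_G\|+\Big(\sum_{j\in A\setminus G}(|\xi_j|-\omega_j)_+^2\Big)^{1/2}.$$

Since $\mathbb E(|\xi_j|-\omega_j)_+^2\le e^{-\omega_j^2/2}$, Lemma 8 bounds the width of these unit vectors by $C\sqrt{\rho\ell+\log n}\le\sqrt\ell/4$. By (F2), $\|X_{B_\nu'}h\|\ge\sqrt\ell\,\|h\|/2$ throughout the cone, with high probability. Both $v$ and $\hat v$ are feasible, so $\|\hat v-v\|^2\le32\Phi$.

In both cases, given $\hat v$, the residuals on $B_\nu''$ have variance at most $33\Phi$, and $\tilde v_j$ is unbiased for $v_j$. By (F3) and $|A|\le n$, with high probability

$$\max_{j\in A}|\tilde v_j-v_j|\le C\sqrt{\Phi\log n/\ell}<\kappa/2.\qquad\square$$

### Appendix 3: Proof of main results

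#### A.1. Proof of Theorem 1

Consider the regression on $G_k$ in a quiet or active block of the idealized run. By (F2), its design has least singular value at least $\sqrt\ell/2$ with high probability. Each fitted coefficient then has a Gaussian error of variance at most $4\Phi/\ell$. With high probability, all these errors are smaller than $\kappa/2$. The level $\kappa/2$ is thus reached in an active block and not in a quiet one.

There are at most $3n$ pairs of a stage and a quiet or active block. With probability at least $1-C/n^2$, the preceding event and the events of Lemmas 6 and 9 hold for all of them.

On this event, the actual and idealized runs agree, by induction on $k$. Suppose they agree before stage $k\le m$. The sets $\hat G(\nu)$ are empty up to block $\nu_k-2$, and equal $G_k$ at blocks $\nu_k$ and $\nu_k+1$. Whatever block $\nu_k-1$ returns, the stopping rule gives $\hat G_k=G_k$. The regressions then give the idealized $a_k$, and hence the same $c_k$ and $\hat b$.

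At stage $m+1$ all sets are empty, so $\hat m=m$. Finally, $a_k\in\{\nu_k-1,\nu_k\}$ gives $|\hat\tau_k-\tau_k|\le2\ell$, and Lemma 6 bounds $\|\hat b-b\|^2$. $\square$

#### A.2. Proof of Theorem 2

Fix $\pi$. Let $L_\pi$ be the likelihood ratio of the data with respect to $\mathbb Q$. Let $L_J$ be that of $y$ and the columns $\pi(J)$ alone.

For a Gaussian pair with correlation $\varrho$, the log-likelihood ratio against independence is distributed, under the correlated law, as

$$-\tfrac12\log(1-\varrho^2)+\tfrac\varrho2(\xi_1^2-\xi_2^2),$$

with $\xi_1,\xi_2$ independent standard normals. Apply this in each row, with $\varrho_t^2$ the fraction in the definition of $\mathcal I(J)$. For $0<\theta<1$,

$$\mathbb E_{\mathbb P}[L_J^\theta\mid\pi]=\prod_t(1-\varrho_t^2)^{-\theta/2}(1-\theta^2\varrho_t^2)^{-1/2}\le e^{(\theta+\theta^2)\mathcal I(J)}.$$

Let $E$ be the event that $L_J\le p^{(1-\varepsilon/2)|J|}$ for all $J$ with $1\le|J|\le D$. Markov's inequality with $\theta=\varepsilon/4$ gives

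$$\mathbb P(E^c)\le\sum_{d\ge1}\big(sp^{-\varepsilon^2/16}\big)^d=o(1).$$

Put $\tilde L=\mathbb E_\pi[L_\pi I_E]$. Under $\mathbb Q$, the columns are independent given $y$. Let $\tilde L=\sum_U\tilde L_U$ be the orthogonal Hoeffding decomposition over sets $U$ of columns, conditionally on $y$. A statistic of coordinate degree at most $D$ is orthogonal to all terms with $|U|>D$.

The vector $y$ has the same law under $\mathbb P$ and $\mathbb Q$. Hence $\tilde L_\emptyset=\mathbb P(E\mid y)$, and $\mathbb E_{\mathbb Q}(\tilde L_\emptyset-1)^2\le\mathbb P(E^c)$.

Now let $U\ne\emptyset$. The $U$-component of $L_\pi I_E$ vanishes unless $U=\pi(J)$ for some $J$. The set $U$ determines $J$, and $\pi(J)=U$ has probability $q^{-|J|}$. In that case, the norm of the component is at most that of

$$\mathbb E_{\mathbb Q}[L_\pi I_E\mid y,X_U]\le L_J\,I\big(L_J\le p^{(1-\varepsilon/2)|J|}\big).$$

Since $\mathbb E_{\mathbb Q}L_J=1$, it follows that $\mathbb E_{\mathbb Q}\tilde L_U^2\le q^{-2|J|}p^{(1-\varepsilon/2)|J|}$. There are $q^{|J|}$ sets $U$ for each $J$, so

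$$\sum_{1\le|U|\le D}\mathbb E_{\mathbb Q}\tilde L_U^2\le\sum_{d\ge1}\big(2s^2p^{-\varepsilon/2}\big)^d=o(1).$$

Assume without loss of generality that $\mathbb E_{\mathbb Q}f=0$. By the Cauchy–Schwarz inequality, $|\mathbb E_{\mathbb P}[fI_E]|=|\mathbb E_{\mathbb Q}[f\tilde L]|\le o(1)\,\mathrm{sd}_{\mathbb Q}f$. Also,

$$\big|\mathbb E_{\mathbb P}[fI_E]-\mathbb P(E)\,\mathbb E_{\mathbb P}f\big|\le\sqrt{\mathbb P(E^c)}\ \mathrm{sd}_{\mathbb P}f.$$

These two bounds give (8). Finally, $\tilde L_U=0$ for $|U|>s$. When $D=s$, the argument therefore applies to every indicator function. $\square$

#### A.3. Proof of Theorem 3 and Corollary 4

Let $L_k$ be the length of regime $k$. For $|J|=d$,

$$2\mathcal I(J)\le F(d):=\sum_{k=1}^mL_k\log\frac{\sigma^2+\kappa^2kg}{\sigma^2+\kappa^2(kg-d)_+}.$$

*Part (a).* First let $d=ig$ with $1\le i\le m$. The logarithm is at most $\log(Cig)$ for $k\le i$, and at most $\log(k/(k-i))$ for $k>i$. Taking $L$ rows from each regime therefore contributes at most

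$$iL\log(Cig)+L\log\binom mi\le iL\log(Ces).$$

The logarithm for $k=m$ is convex in $d\in[0,s]$ and vanishes at zero. So each of the remaining $(m'-1)L$ rows contributes at most $(i/m)\log(Cs)$. Thus

$$F(d)\le(dn/s)\log(Cs)$$

at multiples of $g$. The function $F$ is convex between consecutive multiples, so this bound holds for all $d$. Theorem 2 with $D=s$ gives the first claim.

The mutual information between $\pi$ and the data is at most $(n/2)\log(Cs)$, while $\pi$ has entropy $s\log q$. Given $\hat S$, the entropy of $\pi(j)$ is at most $\log(2s)+\mathbb P(\pi(j)\notin\hat S)\log p$. Summing over $j$ and using $\log s=o(\log p)$ gives the second claim.

*Part (b).* Minimize the residual sum of squares over all choices of $s$ inputs, each with a threshold in $\{0,\dots,n-1\}$ and a coefficient in $n^{-1/2}\mathbb Z\cap[-\kappa-1,\kappa+1]$. Since $n\ge s$ eventually, the rounded truth has a residual sum of squares at most $C_5n$ with probability tending to one.

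Fix $\eta>0$ and consider a candidate that misses $d\ge\eta s$ members of $S$. There are at most $p^dn^{Cs}$ such candidates. Let $d'=\lceil d/\log s\rceil$, and suppose the $d'$-th missed coefficient, in the order of the thresholds, belongs to group $i$. Then $(m-i+1)g\ge d-d'$. The number of rows after $\tau_i$ is at least

$$n(m-i+1)/m\ge n(d-d')/s.$$

In each of these rows, the candidate's residual has variance at least $\kappa^2d'$. The residuals are independent centered Gaussians. By (10), their sum of squares is at most $C_5n$ with probability at most

$$\exp\Big(\frac{C_5n}2-(1-o(1))\frac{dn}{2s}\log s\Big)\le p^{-(1+\varepsilon/3)d}.$$

Because $s\log n=o(d\log p)$, a union bound excludes all such candidates. Under $\mathbb Q$, the same bound applies to every candidate with $d=s$. Comparing the minimum with $C_5n$ is therefore a consistent test.

*Part (c).* Let $d\le g/2$. Using $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$,

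$$F(d)\le\frac{dL}g\bigg(\sum_{k=1}^m\Big(\frac1k+\frac1{2k^2}\Big)+\frac{3(m'-1)}{2m}\bigg)\le\frac{dn}s(\log m+4).$$

Theorem 2 applies.

*Part (d) and Corollary 4.* The spacing condition in A3 holds by the choice of $\ell$. Also $\rho=g/\ell\le16s/n$. This tends to zero in (d), and is as small as required in Corollary 4 when $C_4$ is large. We check the rest of A3 in two cases.

- Suppose $m\le s^{1-c}$. Then $g\ge s^c$, while $m^{C_1\rho}\le s^{c/2}$ for small $\rho$. Hence $\Phi\le Cg$, and $\ell/(1+\Phi)$ is at least a constant multiple of $(n/s)s^{c/2}\ge n^{c/2}$.
- Suppose $(\log n)^2=o(\log p)$ in (d). Then $\rho\le8\log m/\log p$, so $m^{C_1\rho}\to1$. Again $\Phi\le Cg$, and $\ell\ge1/\rho\gg\log n$.

It remains to bound $\Lambda$. Fix $k$ and let $d=m-k+1$. The rows after $\tau_k+L$ include $L$ rows with $i$ unsubtracted groups, for each $2\le i\le d-1$. They also include at least $(m'-1)L$ rows with $d$ such groups. Therefore, uniformly in $k$,

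$$\Lambda\ge\frac{\kappa^2L}{M^2g}\sum_{i=2}^{m'}\frac1{i+C}=(1-o(1))\frac{\kappa^2}{M^2}\cdot\frac ns\log m.$$

In (d) we have $M=\kappa$, and (7) holds with $\varepsilon/2$ in place of $\varepsilon$. In Corollary 4, it holds with $\varepsilon=1/2$ once $C_4$ is large, because $\log m\ge c\log s$ and $\log p\le a\log s$. Theorem 1 now gives exact recovery.

Under $\mathbb Q$, every $T_j$ at the first stage is standard normal. All lists $A$ are then empty with probability tending to one. Rejecting $\mathbb Q$ when a group is found is thus a consistent test. $\square$

#### A.4. Proof of Proposition 5

Let $u$ be the residual vector of (9) restricted to the inputs in $S$. It is unique, almost surely non-zero, and independent of the other columns. With probability tending to one, $\max_{j\notin S}|X_j'u|\ge\|u\|\sqrt{\log p}$.

Suppose a minimizer of the full problem uses only inputs in $S$. Its residual is then $u$, and optimality gives $\lambda\ge2\|u\|\sqrt{\log p}$. Optimality under rescaling gives

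$$2u'(y-u)=\lambda\sum_t\|\hat\gamma_t-\hat\gamma_{t-1}\|_1.$$

Since $u'(y-u)\le\|u\|\|y\|$,

$$\sum_j\max_t|\hat\gamma_{tj}|\le\sum_t\|\hat\gamma_t-\hat\gamma_{t-1}\|_1\le\frac{\|y\|}{\sqrt{\log p}}=O_P\Big(\sqrt{\frac{ns}{\log p}}\Big)=o_P(s).\qquad\square$$
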